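\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Delay Margins of Graph Based Criteria \\ for Asymptotic Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical criteria for asymptotic consensus of the agreement algorithm remain valid under bounded delays. We show that not all criteria do, even though weights are bounded below and agents always use their own current values. For every $d\geq1$ we give six graphs on $d+4$ agents such that any sequence of them that is strongly connected over time yields consensus when delays are less than $d$, whereas a delay of $d$ on one link can prevent it. Conversely, a set of graphs on $N$ agents that guarantees consensus in this sense, for all admissible weights and all delays up to $\binom{N-1}{2}$, does so for all bounded delays. For a wider class of criteria, those closed under deleting repeated communications within bounded intervals, the corresponding threshold is $\Theta(N^2)$. When the weights are prescribed there is no computable threshold, already for 16 agents.
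\end{abstract}

\section{Consensus criteria and communication delays}

In the agreement algorithm, each agent repeatedly replaces its value by a weighted average of the values it receives. A criterion for asymptotic consensus is a condition on the successive communication graphs that forces all the values to a common limit, whatever the weights.

Charron-Bost~\cite{CB13} established five such criteria, based on orientation and on connectivity, which contain many earlier ones. All five hold with arbitrary bounded delays exactly as they do in a synchronous system: the delay bound affects only the contraction estimates. The natural next step would be a general principle stating that every criterion valid for synchronous systems is valid with bounded delays.

In this article we show that this principle is false, and that a corrected version is true. A criterion may survive all delays up to any given value and fail at the next one. However, for a large class of criteria, one that survives a delay quadratic in the number of agents survives every bounded delay. For that class the quadratic order is optimal.

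\subsection{The agreement algorithm and the delay margin}

We use the model of~\cite{CB13}. The agents are the elements of $[N]=\{1,\dots,N\}$, with $N\geq2$. Step $t$ leads from time $t$ to time $t+1$ according to
\[
x_i(t+1)=\sum_{j=1}^N A_{i,j}(t)\,x_j(\tau_{ij}(t)).
\]
The \emph{communication graph} $G(t)=([N],E(t))$ contains the edge $(i,j)$ when $A_{i,j}(t)>0$. We then say that $i$ \emph{hears} $j$ at step $t$, and that it \emph{reads} the value $x_j(\tau_{ij}(t))$. An \emph{execution} is a solution of this equation for which the following assumptions hold.
\begin{description}
\item[A:] The matrices $A(t)$ are stochastic with positive diagonals, and all their positive entries are at least some $\alpha>0$.
\item[B:] We have $\tau_{ii}(t)=t$ and $\max(0,t-\Delta+1)\leq\tau_{ij}(t)\leq t$ for some integer $\Delta\geq1$, called the \emph{delay bound}.
\end{description}
Thus delays are less than $\Delta$, and $\Delta=1$ is the synchronous case. The constant $\alpha$ may depend on the execution. An execution \emph{reaches consensus} if all the $x_i(t)$ converge to the same limit. All our graphs have a self-loop at each node, which we omit when listing edges.

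A \emph{criterion} is a set of infinite sequences of graphs on $[N]$. It \emph{tolerates} $\Delta$ if consensus is reached in every execution with delay bound $\Delta$ whose graph sequence belongs to it. Its \emph{margin} is the supremum of the values that it tolerates, or $0$ if there are none.

\subsection{Network models with a finite margin}

Our main objects are the criteria that combine a restriction on each individual graph with the usual requirement of strong connectivity over time:
\begin{description}
\item[D1:] The edges that occur infinitely often form a strongly connected graph on $[N]$.
\end{description}
The \emph{network model} of a set $\mathcal G$ of graphs consists of the sequences of graphs from $\mathcal G$ that satisfy D1. The decentralized model of~\cite{CB13} is obtained from the \emph{completely reducible} graphs, those in which every edge lies on a cycle. Its margin is infinite~\cite[Theorem~2]{CB13}. Our first theorem shows that every finite margin occurs as well.

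\begin{theorem}\label{thm:six}
For every $d\geq1$ there are six graphs on $d+4$ agents whose network model has margin exactly $d$. In these graphs each agent hears at most one other agent. Consensus fails in an execution with all weights in $\{0,\frac12,1\}$, in which one link has constant delay $d$ and no other link is delayed.
\end{theorem}

In particular, a network model on five agents can guarantee consensus in all synchronous executions and lose it to a delay of one tick on one link. The second theorem shows that the number of agents has to grow with $d$.

\begin{theorem}\label{thm:collapse}
The margin of a network model on $N$ agents is either infinite or at most $\binom{N-1}{2}$.
\end{theorem}

For $N\geq5$, the largest finite margin of a network model therefore lies between $N-4$ and $\binom{N-1}{2}$. We do not determine its exact order.

\subsection{Criteria with memory and prescribed weights}

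Some criteria constrain several consecutive graphs at once. To \emph{compress} a graph sequence, cut time into intervals of bounded length, and delete any number of steps all of whose edges (self-loops included) occurred earlier in the same interval. Each interval retains its first step and its union graph. A criterion is \emph{stable} if it is closed under compression. Network models are stable, and so are the conditions C, $\Diamond$C and D* of~\cite{CB13}, which we recall in Section~\ref{sec:remarks}. For stable criteria we obtain the exact order.

\begin{theorem}\label{thm:stable}
The margin of a stable criterion on $N$ agents is either infinite or at most $(N-1)(3N-2)/2$. For every $N\geq3$, some stable criterion on $N$ agents implies D1 and has margin exactly $N^2-3N+1$.
\end{theorem}

These upper bounds use the fact that a criterion must hold for all weights. Define the margin of a finite set of stochastic matrices with positive diagonals as above, using the executions that satisfy D1 and take every $A(t)$ from that set.

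\begin{theorem}\label{thm:weights}
Consider the sets of at most $13$ rational stochastic $16\times16$ matrices with positive diagonals whose margin is at least $1$. It is undecidable whether such a set has infinite margin, and no computable function of the set bounds the margin whenever it is finite.
\end{theorem}

\subsection{Related work}

Consensus with bounded delays was proved under bounded intercommunication intervals in~\cite{Tsi84}, for symmetric communications in~\cite{BHOT05}, and for oriented graphs in~\cite{CMA08,CB13}. Proskurnikov and Calafiore~\cite{PC20} study the delay robustness of criteria in continuous time. Each of these results concerns particular criteria.

The closest general result is due to Charron-Bost, F\"ugger and Nowak~\cite{CFN15}. They show that a set of graphs guarantees consensus along \emph{all} its sequences if and only if each graph is oriented, and that the condition is the same with bounded delays. So if D1 is dropped from the definition of a network model, the only margins are $0$ and $\infty$. Also without D1, Blondel and Olshevsky~\cite{BO14} proved that synchronous consensus is decidable for finite sets of stochastic matrices.

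Delays are known to prevent consensus when they are unbounded (see~\cite[Section~3.3]{Ols10}), or when they affect an agent's own value~\cite{OM04}. Assumption B excludes both. We know of no earlier network model with a finite positive margin under A and B, and of no earlier bound on finite margins.

We borrow three ideas. Producing a divergent execution from longer and longer phases with summable errors comes from an example in~\cite{BHOT05}. The stationarity argument of Section~\ref{sec:blocks} adapts the one in~\cite[Section~3.2]{CB13}. The proof of Theorem~\ref{thm:weights} uses a race between two exponentially small quantities, a device from the theory of probabilistic automata; see~\cite{GO10} and the account in~\cite{Rot24}.

\section{Executions that do not reach consensus}

This section collects the tools for the proofs. We write $t^-=t-\Delta+1$, so that step $t$ reads values from the window $[t^-,t]$.

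\subsection{Normalization}

\begin{lemma}\label{lem:norm}
Suppose that an execution does not reach consensus, and let $\eta>0$. After an affine change of the values, there is a time $t_*$ such that all values from time $t_*^-$ on lie in $[0,1]$, and the following hold for all $t\geq t_*$, both for $x$ and for $1-x$.
\begin{enumerate}[(i)]
\item $x_i(t+r)\geq\alpha^r x_i(t)$ for all $i$ and all $r\geq0$.
\item If $t^-\geq t_*$ and $i$ hears $j$ at step $t$, then $x_i(t+1)\geq\alpha^\Delta x_j(t^-)$.
\item Some agent $i$ has $x_i(t)\leq\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m(t)$ and $M(t)$ be the least and greatest values held during $[t^-,t]$. The first is non-decreasing, the second is non-increasing, and their limits satisfy $m<M$. Choose $t_*$ so that $m-m(t_*)$ and $M(t_*)-M$ are at most $\alpha^\Delta\eta(M-m)$, and map $[m(t_*),M(t_*)]$ onto $[0,1]$. All values read from step $t_*$ on are non-negative, so (i) and then (ii) follow from A and B. Some value held during $[t,t+\Delta-1]$ is at most $\alpha^\Delta\eta$, and (i) gives (iii). The argument for $1-x$ is the same.
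\end{proof}

\subsection{Guarded families}

The constructions for Theorems~\ref{thm:six} and~\ref{thm:weights} have a common part. A family of graphs is \emph{guarded} if there are four distinct agents $p,q,k,a$ and five members $T,U,Q,W,F$ with the following properties.
\begin{itemize}
\item The edges of $T$ are $(p,a)$ and all $(i,q)$ with $i\notin\{p,q\}$.
\item Each of $U,Q,W,F$ has exactly one edge that starts in $\{p,q,k\}$. These edges are $(p,k)$, $(q,k)$, $(k,p)$ and $(k,q)$, respectively.
\item In any other member, no edge starts in $\{p,q,k\}$, except possibly $(k,q)$.
\end{itemize}
Only $T$ has an edge leaving $\{p,q,k\}$, so D1 forces $T$ to occur infinitely often. The next lemma rests on the fact that consensus can be avoided only if $p$ and $q$ stay at opposite extremes.

\begin{lemma}\label{lem:poles}
Consider an execution with graphs in a guarded family that satisfies D1 and does not reach consensus. Let $\gamma=\alpha^\Delta/2$. After an affine change of the values, there is a step $t_0$ with $G(t_0)=T$ such that from time $t_0^-$ on all values lie in $[0,1]$ and $x_q\geq1/2$. Moreover:
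\begin{enumerate}[(a)]
\item An agent that hears $q$ at a step $s\geq t_0$ has a value at least $\gamma$ during $[s+1,s+\Delta]$.
\item We have $x_a(t)<\gamma$ for some $t>t_0$.
\item If $t\geq t_0+\Delta$ and $G(t)=U$, then there is a step $w$ with $t_0<w\leq t^--\Delta$ and $G(w)=W$, such that $k$ does not hear $q$ at any step in $[w,t^-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eps=\alpha^{2\Delta+1}/4$, and apply Lemma~\ref{lem:norm} with $\eta=\alpha^{3\Delta}\eps/2$.

First let $G(t)=T$ with $t^-\geq t_*$. We claim that at time $t^-$, one of $p,q$ is within $\alpha^{-\Delta}\eta$ of $0$ and the other is within $\alpha^{-\Delta}\eta$ of $1$. By symmetry, assume $x_q(t^-)\geq1/2$. Every agent except $p$ hears $q$, so by (ii) its value at time $t+1$ exceeds $\eta$. By (iii), $x_p(t+1)\leq\eta$, and some other agent has a value at least $1-\eta$. The latter hears $q$, and the claim follows from (i) and (ii).

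Next let $\mu(s)=\min(x_p(s),x_q(s),x_k(s))$. We claim that
\begin{equation}\label{eq:core}
\mu(s)\leq\alpha^{-2\Delta}\eta\qquad\text{for all }s\geq t_*,
\end{equation}
and likewise for $1-x$. Let $t$ be the first step with $t\geq s+\Delta-1$ and $G(t)=T$. By (i), the values of $p,q,k$ are at least $\alpha^\Delta\mu(s)$ during $[s,s+\Delta-1]$. They remain so up to time $t$, since in the meantime these agents hear only one another. As $t^-\in[s,t]$, the first claim gives~\eqref{eq:core}.

Now fix $t_0\geq t_*+2\Delta$ with $G(t_0)=T$. Replacing $x$ by $1-x$ if necessary, the first claim and (i) give
\begin{equation}\label{eq:poles}
x_p\leq\eps\qquad\text{and}\qquad x_q\geq1-\eps
\end{equation}
during $[t_0^--\Delta+1,t_0^-]$. Suppose that $s+1$ is the first later time at which~\eqref{eq:poles} fails.

Assume that $x_p(s+1)>\eps$. Either $G(s)=T$ and $k$ reads a value of $q$, or $G(s)=U$ and $p$ reads a value of $k$ that exceeds $\eps$. In both cases $x_k(s+1)\geq\alpha^\Delta\eps$. Also $x_q(s+1)\geq\alpha(1-\eps)$. Hence $\mu(s+1)\geq\alpha^\Delta\eps$, contrary to~\eqref{eq:core}. If instead $x_q(s+1)<1-\eps$, then $G(s)=Q$, and the argument for $U$ applies to $1-x$ with $p$ and $q$ exchanged. So~\eqref{eq:poles} holds forever.

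Statement (a) now follows from (i). If $p$ hears $j$ at a step $t\geq t_0$, then (ii) gives
\[
x_j(t^-)\leq\alpha^{-\Delta}\eps=\alpha^{\Delta+1}/4 .
\]
Taking $j=a$ at a late occurrence of $T$ proves (b). For (c), let $f$ be the last step before $t^-$ at which $k$ hears $q$. Then $f\geq t_0$ and $x_k(f+1)\geq\alpha/2$. The steps in $(f,t^-)$ change $x_k$ only when the graph is $W$, and each leaves at least a fraction $\alpha$ of it. As $x_k(t^-)\leq\alpha^{\Delta+1}/4$, there are more than $\Delta$ such steps. Let $w$ be the first.
\end{proof}

For the opposite direction, fix $d\geq1$ and a finite set of stochastic matrices whose graphs form a guarded family with a strongly connected union. We name each matrix after its graph. Let $\tau_{pk}(t)=\max(0,t-d)$, and let all other links be undelayed.

Words over these matrices are executed from left to right. A word is \emph{admissible} if every $U$ in it is preceded by at least $d$ letters. Such a word reads no value from before its start, so it acts on the vector of values as a stochastic matrix. Let $\mathcal K$ be the closure of the set of matrices of admissible words without $T$ or $Q$. It is a compact semigroup containing the identity. An exponent $\infty$ in a word denotes the limit as that exponent grows.

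\begin{lemma}\label{lem:fail}
Suppose that for every $x\in[0,1]^N$ with $x_p=0<x_a$, there is $P\in\mathcal K$ with $(Px)_p=0$ and $(Px)_a<x_a$. Then some execution with these matrices and delays satisfies D1 and does not reach consensus.
\end{lemma}

\begin{proof}
Let $x$ be $0$ at $p$ and $1$ elsewhere. Among the $P\in\mathcal K$ with $(Px)_p=0$, choose one that minimizes $(Px)_a$. By hypothesis the minimum is $0$, so $P_{p,p}=P_{a,p}=1$.

Let $u$ be an admissible word without $T$ or $Q$ whose matrix is close to $P$. Let $u'$ list all the matrices other than $T,U,Q$, and consider the phase
\[
u\;T\;u'\;W^n\,F^d\,U\;F^n\,Q .
\]
Agent $p$ ends $u$ close to its initial value. At $T$ it reads a value of $a$ close to its own. At the displayed $U$ it reads the value that $k$ held after $W^n$, which is again close to its own when $n$ is large. Agent $q$ changes only at $Q$, where it reads a value close to its own.

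So for each $j\geq1$ there is a phase whose net effect on $x_p$ and on $x_q$ is at most $2^{-j-2}$, from any vector in $[0,1]^N$. Run these phases in succession from $x$. After each one, $x_p\leq1/4$ and $x_q\geq3/4$. Every phase uses every graph, so D1 holds.
\end{proof}

\section{Margins of network models}

We prove Theorem~\ref{thm:six} in Section~\ref{sec:six}. For Theorem~\ref{thm:collapse}, we cut an execution that does not reach consensus into blocks in Section~\ref{sec:blocks}, and imitate each block with a few of its steps in Section~\ref{sec:sim}.

\subsection{Six graphs with margin $d$}\label{sec:six}

The agents are $p,q,k,a$ and the \emph{relays} $b_1,\dots,b_d$. The graphs are as follows.
\[
\begin{array}{c|l}
\text{graph}&\text{edges}\\\hline
F&(k,q),\ (b_1,p),\ \text{and }(b_j,b_{j-1})\text{ for }2\leq j\leq d\\
U&(p,k),\ (a,b_d)\\
W&(k,p),\ \text{and }(b_j,q)\text{ for all }j\\
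R&(b_j,a)\text{ for all }j\\
T&(p,a),\ \text{and }(i,q)\text{ for all }i\notin\{p,q\}\\
Q&(q,k)
\end{array}
\]
This family is guarded and its union is strongly connected.

To avoid consensus, $a$ must be brought close to $p$ before each $T$. The value of $p$ needs $d$ steps $F$ to cross the relays, and a step $U$ to reach $a$. But $F$ moves $k$ towards $q$, and $U$ makes $p$ hear $k$. Restoring $k$ with $W$ spoils the relays. The only way out is for $p$ to read a value of $k$ that is at least $d$ steps old.

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Let each agent give equal weights to the agents it hears, and delay the link $(p,k)$ by $d$. Suppose $x_p=0<x_a$. After $W^\infty R^\infty$, agent $k$ holds $0$ and all relays hold $x_a$. Then $F^d$ brings $b_d$ to $(1-2^{-d})x_a$. Finally $U$ brings $a$ to $(1-2^{-d-1})x_a$, while $p$ reads the old value $0$ of $k$. By Lemma~\ref{lem:fail}, the model does not tolerate $d+1$.

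Now let $\Delta=d$, with arbitrary weights and delays. Suppose that an execution satisfies D1 and does not reach consensus, and apply Lemma~\ref{lem:poles}. We show that $x_a\geq\gamma$ at all times after $t_0$, which contradicts~(b).

By (a) this holds up to time $t_0+\Delta$. Suppose that it holds up to some time $t\geq t_0+\Delta$. Unless $G(t)=U$, agent $a$ hears only itself and possibly $q$, and the bound persists. So let $G(t)=U$, and take $w$ from (c).

By (a), all relays have values at least $\gamma$ during $[w+1,w+\Delta]$. No step in $[w+\Delta,t^-)$ has the graph $F$. At these steps a relay reads only its own value and values of $q$ or $a$ from after $t_0$. So all relays have values at least $\gamma$ during $[w+1,t^-]$.

It follows by induction on $j\leq d$ that $x_{b_j}\geq\gamma$ during $[w+1,t^-+j-1]$. Indeed, for $j\geq2$, at the steps in $[t^-,t^-+j-2]$ the relay $b_j$ reads only its own value and values of $q$, $a$ or $b_{j-1}$ from $[w+1,t^-+j-2]$. Since $t^-+d-1=t$, the value of $b_d$ that $a$ reads at step $t$ is at least $\gamma$. Hence $x_a(t+1)\geq\gamma$.
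\end{proof}

\subsection{Cutting an execution into blocks}\label{sec:blocks}

Fix any execution that does not reach consensus, with parameters $\alpha$ and $\Delta$. Put
\[
\Lambda=\Delta N^2,\qquad\beta=\alpha^\Lambda,\qquad\kappa=2/\beta^2,
\]
and apply Lemma~\ref{lem:norm} with $\eta=1/(4\kappa)$. Choose any $s_0$ with $s_0^-\geq t_*$. We define times $s_1<s_2<\cdots$ inductively, and call the steps in $[s_n,s_{n+1})$ the $n$-th \emph{block}.

Given $s_n$, define the \emph{influence sets} by $I_i(t)=\{i\}$ for $t\in[s_n^-,s_n]$, and
\[
I_i(t+1)=\bigcup_{j:\,(i,j)\in E(t)}I_j(\tau_{ij}(t))\qquad\text{for }t\geq s_n .
\]
These sets never shrink, because of the undelayed self-loops. So at most $N(N-1)$ steps change any of them. Among the first $N(N-1)+1$ consecutive periods of $\Delta$ steps starting at $s_n$, one contains no change. Let $s_{n+1}$ be the time at which it ends. Then $\Delta\leq s_{n+1}-s_n\leq\Lambda$, and $I_i(t)$ equals a fixed set $I_i^n$ throughout $[s_{n+1}^-,s_{n+1}]$.

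We summarize the window of agent $i$ by its distances to the two extremes:
\[
\ell_i(n)=\min_{t\in[s_n^-,s_n]}x_i(t),\qquad h_i(n)=\min_{t\in[s_n^-,s_n]}\bigl(1-x_i(t)\bigr).
\]
For the $n$-th block, call $i$ \emph{low} if $\ell_i(n)<\beta/2$, and \emph{high} if $h_i(n)<\beta/2$.

\begin{lemma}\label{lem:blocks}
For each block, the low agents and the high agents form two disjoint nonempty sets. Moreover,
\begin{equation}\label{eq:rec}
\ell_i(n+1)\geq(1-\beta)\min_{j\in I_i^n}\ell_j(n)+\beta\max_{j\in I_i^n}\ell_j(n),
\end{equation}
and the same inequality holds for $h$.
\end{lemma}

\begin{proof}
Both sets are nonempty by Lemma~\ref{lem:norm}(iii). One of $x_i(s_n^-)$ and $1-x_i(s_n^-)$ is at least $1/2$, so they are disjoint by Lemma~\ref{lem:norm}(i).

By induction on $t\geq s_n$, the value $x_i(t)$ is a convex combination of values held during $[s_n^-,s_n]$ by the agents of $I_i(t)$, in which each of these agents has total weight at least $\alpha^{t-s_n}$. For $t\in[s_{n+1}^-,s_{n+1}]$, this set is $I_i^n$ and the weights are at least $\beta$. This gives~\eqref{eq:rec}, and likewise for $h$.
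\end{proof}

\subsection{Simulation with short delays}\label{sec:sim}

By~\eqref{eq:rec}, a new execution stays as close to $0$ as the old one if each agent puts weight $1-\beta$ on the lowest member of its influence set, and the remaining weight anywhere in that set. Few steps are needed to achieve this.

Fix a block. Rank the low agents by increasing $\ell_i(n)$ and the high agents by increasing $h_i(n)$, breaking ties arbitrarily. If $I_i(t)$ consists only of low agents, or only of high agents, its first member is the \emph{leader} of $i$ at time $t$. Otherwise $i$ has no leader, and has none for the rest of the block. A step is \emph{essential} if it gives some agent a new leader.

Leaders only improve in rank, so the agent of rank $r$ gets a new leader at most $r-1$ times. With $n_1$ low agents and $n_2$ high agents, the number of essential steps is therefore at most
\begin{equation}\label{eq:count}
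\binom{n_1}{2}+\binom{n_2}{2}\leq\binom{N-1}{2},
\end{equation}
since $n_1,n_2\geq1$ and $n_1+n_2\leq N$.

\begin{proposition}\label{pro:sim}
Keep all the steps before $s_0$ and, in each block, a nonempty set of at most $\Delta'$ steps that includes the essential ones. The kept graphs form the graph sequence of an execution with delay bound $\Delta'$ that does not reach consensus.
\end{proposition}

\begin{proof}
We define new values $y(t)$ on the original time axis. We shall maintain $y(s_n)\in[0,1]^N$ and
\begin{equation}\label{eq:inv}
y_i(s_n)\leq\kappa\,\ell_i(n),\qquad 1-y_i(s_n)\leq\kappa\,h_i(n).
\end{equation}
Let $y_i(s_0)$ be $0$ if $i$ is low for the initial block, and $1$ otherwise. Then~\eqref{eq:inv} holds for $n=0$, since no low agent is high and $\kappa\beta/2\geq1$.

Let $t$ be a step of the $n$-th block. If it is not kept, put $y(t+1)=y(t)$. If it is kept, each agent $i$ selects a \emph{favorite}. When $i$ gets a new leader at this step, its favorite is an agent $j$ that it hears and for which $I_j(\tau_{ij}(t))$ contains the new leader. Otherwise its favorite is $i$ itself. Agent $i$ gives the weight $\eps=\beta/(N\Lambda)$ to every agent that it hears other than its favorite, and the remaining weight to its favorite. From agent $j$ it reads $y_j(\max(\tau_{ij}(t),s_n))$.

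We claim that for $t\in[s_n,s_{n+1}]$, the value $y_i(t)$ is a convex combination of the $y_j(s_n)$ with $j\in I_i(t)$, in which the leader of $i$, if any, has weight at least $1-N\eps(t-s_n)$. This follows by induction on $t$. A step that is not kept creates no new leader. At a kept step, if $i$ has a leader at time $t+1$, then its favorite $j$ has the same leader at time $\tau_{ij}(t)$, because $I_j(\tau_{ij}(t))$ is a subset of $I_i(t+1)$ containing that leader. The favorite has weight at least $1-N\eps$, which proves the claim.

At time $s_{n+1}$ every leader thus has weight at least $1-\beta$. If all members of $I_i^n$ are low, then~\eqref{eq:inv} and~\eqref{eq:rec} give
\[
y_i(s_{n+1})\leq\kappa\Bigl((1-\beta)\min_{j\in I_i^n}\ell_j(n)+\beta\max_{j\in I_i^n}\ell_j(n)\Bigr)\leq\kappa\,\ell_i(n+1).
\]
If some member is not low, then~\eqref{eq:rec} gives $\kappa\,\ell_i(n+1)\geq\kappa\beta^2/2=1$, and the required inequality is trivial. The same argument applies to $1-y$ and $h$. Hence~\eqref{eq:inv} holds for all $n$. By Lemma~\ref{lem:norm}(iii), every $y(s_n)$ has an entry at most $1/4$ and an entry at least $3/4$.

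Before $s_0$, use no delays and give the weight $\eps$ to all edges other than self-loops. As $\eps<1/(2N)$, these matrices are strictly diagonally dominant, and so invertible. Some initial vector therefore leads to $y(s_0)$.

Finally, remove the steps that were not kept. All positive weights are at least $\eps$, and each agent reads its own current value. No step reads a value from before the start of its block, so all delays are now less than $\Delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
If the margin is finite, some execution in the model does not reach consensus. In each of its blocks, keep the essential steps together with one freely chosen step. Choose the latter so that each of the finitely many graphs that occur infinitely often is kept infinitely often. The resulting sequence satisfies D1, so it belongs to the model. By~\eqref{eq:count} and Proposition~\ref{pro:sim}, the model does not tolerate $\binom{N-1}{2}+1$.
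\end{proof}

\section{Generalizations and remarks}

We now prove Theorems~\ref{thm:stable} and~\ref{thm:weights}, and then return to the criteria of~\cite{CB13}.

\subsection{Stable criteria}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For the upper bound, take an execution in the criterion that does not reach consensus. In each block, keep the essential steps, the first step, and the first occurrence of every edge. This is a compression, and it keeps at most $\binom{N-1}{2}+1+N(N-1)$ steps per block. By Proposition~\ref{pro:sim}, the margin is at most $\binom{N-1}{2}+N(N-1)=(N-1)(3N-2)/2$.

For the lower bound, choose three agents $p,q,k$. In this proof $U,Q,W,F$ have the single edges $(p,k)$, $(q,k)$, $(k,p)$ and $(k,q)$. Let $X_1,\dots,X_m$ list the graphs with a single edge $(i,j)$, $i\neq j$, where either $i\notin\{p,q,k\}$, or $i=k$ and $j\notin\{p,q,k\}$. Thus $m=N(N-3)$. The criterion consists of the sequences that, after a finite prefix, are concatenations of phases
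\[
W^r\;F\;X_1\cdots X_m\;U\;F^{r'}\;Q
\]
in which $r$ and $r'$ tend to infinity. These sequences satisfy D1.

Consider a compression. In a late phase, the first $F$, each $X_j$, $U$ and $Q$ carry an edge that did not occur in the preceding $r$ steps, so they are kept. The two long runs remain of lengths tending to infinity, because every interval keeps its first step. So the criterion is stable.

Let $\Delta=m+1$, suppose that consensus is not reached, and apply Lemma~\ref{lem:norm} with $\eta<\alpha^{m+2}/2$. In a late phase, let $f$ be the step of the first $F$, and $t=f+m+1$ the step of $U$. The value of $q$ is constant during $[f^-,t+1]$, and by symmetry we may assume that it is at least $1/2$. Every agent except $p$ hears $q$ at some step in $[f,t]$, so its value at time $t+1$ is at least $\alpha^{m+2}/2$. The same bound holds for $p$ by Lemma~\ref{lem:norm}(ii), since $t^-=f+1$ and $x_k(f+1)\geq\alpha/2$. This contradicts Lemma~\ref{lem:norm}(iii).

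For $\Delta=m+2$, use equal weights, delay only the link $(p,k)$, by $m+1$, and take $r=r'=j+2$ in the $j$-th phase. Start in $[0,1]^N$ with $x_p=0$ and $x_q=1$. Agent $p$ reads the value of $k$ after $W^r$, and $q$ reads its value after $F^{r'}$. So the $j$-th phase moves each of them by at most $2^{-j-2}$, and consensus is not reached. The margin is $m+1=N^2-3N+1$.
\end{proof}

\subsection{Prescribed weights}

We use a theorem of Claus, in the form given by Rote~\cite[Theorem~5 and Table~1]{Rot24}: \emph{given five positive rational stochastic $9\times9$ matrices $M_1,\dots,M_5$, it is undecidable whether some product $M$ of them has $M_{2,1}>1/9$.}

Let $\lambda\geq1$ be the least length of such a product, with $\lambda=\infty$ if there is none. We construct a set of matrices whose margin is exactly $\lambda$. This proves Theorem~\ref{thm:weights}, because a computable bound on the finite values of $\lambda$ would allow an exhaustive search.

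Put $v=(\frac12,1,\dots,1)^T$ and $\theta=17/18$. Then $M_{2,1}>1/9$ is equivalent to $(Mv)_2<\theta$. The 16 agents are $p,q,k,a,b,c,g,e_1,\dots,e_9$. In the table below, a name stands for the agent's value, and $i\rightsquigarrow j$ abbreviates the update $i\leftarrow(i+j)/2$. Agents without an update keep their values. The index $\sigma$ ranges over $[5]$, and the updates of $e_j$ apply to all $j\in[9]$.
\[
\begin{array}{c|l}
F_\sigma&k\rightsquigarrow q,\quad b\rightsquigarrow a,\quad c\rightsquigarrow a,\quad e_j\leftarrow\frac12(M_\sigma e)_j+\frac12a\\[3pt]
R&b\rightsquigarrow a,\quad c\rightsquigarrow a,\quad e_j\leftarrow\frac14e_j+\frac{v_j}{4}c+\frac{3-v_j}{4}a\\[3pt]
U&p\rightsquigarrow k,\quad c\rightsquigarrow e_2,\quad b\leftarrow\frac{1+\theta}{2}b+\frac{1-\theta}{2}a\\[3pt]
W&k\rightsquigarrow p,\quad e_j\rightsquigarrow q\\[3pt]
L&b\rightsquigarrow p,\quad c\rightsquigarrow q,\quad g\rightsquigarrow q,\quad e_j\rightsquigarrow q\\[3pt]
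S&g\leftarrow\frac13(g+b+c)\\[3pt]
V&a\rightsquigarrow g\\[3pt]
T&p\rightsquigarrow a,\quad i\rightsquigarrow q\text{ for all }i\notin\{p,q\}\\[3pt]
Q&q\rightsquigarrow k
\end{array}
\]
These 13 matrices are stochastic with positive diagonals. Their graphs form a guarded family with a strongly connected union. The idea is that $a$ can be brought close to $p$ only if $c$ can be made to approach $a$ faster than $b$ does.

\begin{lemma}
If $\lambda$ is finite, this set does not tolerate $\lambda+1$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:fail} with $d=\lambda$. Choose $M=M_{\sigma_\lambda}\cdots M_{\sigma_1}$ with $f=(Mv)_2<\theta$. Let $x_p=0<x_a$, and write $\hat x_i=x_i-x_a$. After $L^\infty$ we have $\hat x_b=-x_a<0$. Consider a round
\[
W^\infty\,R^n\,F_{\sigma_1}\cdots F_{\sigma_\lambda}\,U .
\]
It leaves $x_p$ and $x_a$ unchanged. In terms of the values at the start of the round, $R^n$ multiplies $\hat x_b$ and $\hat x_c$ by $2^{-n}$, and turns the vector $\hat x_e$ into $2^{-n}(\hat x_c\,v+O(2^{-n}))$. The whole round therefore acts by
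\[
\hat x_b\mapsto2^{-n-\lambda}\,\tfrac{1+\theta}{2}\,\hat x_b,\qquad
\hat x_c\mapsto2^{-n-\lambda}\Bigl(\tfrac{1+f}{2}\,\hat x_c+O(2^{-n})\Bigr).
\]
So it multiplies $\hat x_c/|\hat x_b|$ by $(1+f)/(1+\theta)<1$, up to an additive error that vanishes as $n$ grows. After finitely many rounds, each with a large enough $n$, we have $\hat x_b+\hat x_c<0$. Then $S^\infty V$ strictly decreases $x_a$.
\end{proof}

\begin{lemma}
This set tolerates every integer $\Delta\leq\lambda$.
\end{lemma}

\begin{proof}
Suppose not, and apply Lemma~\ref{lem:poles}. Put $K=2^\Delta$ and $z_i=(K+1)x_i/\gamma-1$. The values $z$ obey the same updates as $x$. From time $t_0^-$ on they are all at least $-1$, and $x_i\geq\gamma$ means $z_i\geq K$.

We need a slightly stronger form of (b). The proof of Lemma~\ref{lem:poles} works with any smaller $\eps>0$, and yields $x_a\leq\alpha^{-\Delta}\eps$ at some time after $t_0$. Taking also $\eps<\alpha^\Delta\gamma/(K+1)$, we may assume that $z_a<0$ at some time after $t_0$.

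Define a scale $\rho(t)\in(0,1]$ for $t>t_0$. A step $L$ or $T$ resets it to $1$. A step $F_\sigma$ or $R$ halves it, a step $U$ multiplies it by $(1+\theta)/2$, and other steps leave it unchanged. We obtain a contradiction by showing that for all $t>t_0$,
\begin{equation}\label{eq:race}
z_a(t)\geq0,\qquad z_g(t)\geq0,\qquad z_b(t)\geq-\rho(t),\qquad z_c(t)\geq K\rho(t).
\end{equation}
By (a) this holds up to time $t_0+\Delta$. Suppose that it holds up to time $t\geq t_0+\Delta$, and consider step $t$.

The bound on $a$ persists, as $a$ hears only itself, $g$ and $q$. The bound on $b$ is trivial after $L$ or $T$, and otherwise follows from $z_a\geq0$. If a step $L$ or $T$ occurs in $[t^-,t]$, then (a) gives the bounds on $g$ and $c$.

So assume that no such step occurs. On $[t^-,t]$, the scale is then non-increasing and varies by a factor of at most $K$. The values of $b$ and $c$ read in a step $S$ thus have a non-negative sum, and the bound on $g$ persists. The bound on $c$ follows from $z_a\geq0$, unless step $t$ is $U$. In that case it suffices to prove
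\begin{equation}\label{eq:goal}
z_{e_2}(u)\geq\theta K\rho(u)\qquad\text{for all }u\in[t^-,t].
\end{equation}

Take $w$ from (c), and define vectors $y(u)\in[\frac12,1]^9$ for $u\in[w+1,t]$, starting from $y(w+1)=v$. A step $F_\sigma$ replaces $y$ by $M_\sigma y$, a step $R$ replaces it by $(y+v)/2$, and other steps leave it unchanged. We claim that, entrywise,
\begin{equation}\label{eq:auto}
z_e(u)\geq K\rho(u)\,y(u)\qquad\text{for }u\in[w+1,t].
\end{equation}
We argue by induction over the steps $u\in[w,t)$. If a step $W$, $L$ or $T$ occurs in $[\max(w,u^-),u]$, then (a) gives $z_{e_j}(u+1)\geq K$ for all $j$, which is enough. Otherwise $u^->w$, and $\rho y$ is entrywise non-increasing on $[u^-,u]$, because $y$ stays in $[\frac12,1]^9$ and changes only when $\rho$ is halved. So every value of $e_j$ read at step $u$ is at least $K\rho(u)y_j(u)$. The values read from $c$ and $a$ are at least $K\rho(u)$ and $0$. The update rules now give~\eqref{eq:auto} at time $u+1$.

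By (c), no step $F_\sigma$ occurs in $[w,t^-)$, so $y(t^-)=v$. For $u\in[t^-,t]$, the vector $y(u)$ is therefore a convex combination of vectors $Mv$, where $M$ is a product of at most $\Delta-1<\lambda$ of the $M_\sigma$, possibly empty. Hence $y_2(u)\geq\theta$. This proves~\eqref{eq:goal}, and so~\eqref{eq:race}.
\end{proof}

\subsection{The orientation and connectivity criteria}\label{sec:remarks}

The blocks of Section~\ref{sec:blocks} also explain why the criteria of~\cite{CB13} are insensitive to delays. A graph is \emph{oriented} if some node is reachable from all nodes. Condition C asks that every $G(t)$ be oriented, and condition D is the decentralized model. Their variants $\Diamond$C and $\Diamond$D require orientation, respectively complete reducibility, only of the union of any $\Phi$ consecutive graphs from some time on, for some $\Phi$. Condition D* asks for an agent $j$ that all agents can reach along edges occurring infinitely often, and such that in no $G(t)$ does a set containing $j$ have an outgoing edge but no incoming edge~\cite[Section~4.2]{CB13}.

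Given an execution that does not reach consensus, let $H_n$ have the edges $(i,j)$ with $j\in I_i^n$. It contains the union of the graphs of the $n$-th block, and is contained in the transitive closure of that union. Give each agent weight at least $1-\beta$ on its final leader, if it has one, and weight at least $\beta/N$ on every member of $I_i^n$. The verification of~\eqref{eq:inv} then applies unchanged. So some \emph{synchronous} execution with the graphs $H_n$ does not reach consensus.

We may take $s_0$ arbitrarily late, and we may make all blocks at least $\Phi$ steps long by increasing $\Delta$. The graph properties above are preserved under unions and depend only on the transitive closure. So if the original sequence satisfies C or $\Diamond$C, then $(H_n)$ satisfies C. If it satisfies D or $\Diamond$D, then $(H_n)$ satisfies D. If it satisfies D*, so does $(H_n)$. All five convergence theorems of~\cite{CB13} thus follow from the synchronous cases of C, D and D*. Theorem~\ref{thm:six} shows that no such reduction to $\Delta=1$ holds for network models in general.

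\begin{thebibliography}{99}

\bibitem{BHOT05}
V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis.
Convergence in multiagent coordination, consensus, and flocking.
In \emph{Proc. 44th IEEE Conference on Decision and Control}, 2005.

\bibitem{BO14}
V.~D. Blondel and A.~Olshevsky.
How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard.
\emph{SIAM J. Control Optim.}, 52, 2014. arXiv:1202.3167.

\bibitem{CMA08}
M.~Cao, A.~S. Morse, and B.~D.~O. Anderson.
Reaching a consensus in a dynamically changing environment: convergence rates, measurement delays, and asynchronous events.
\emph{SIAM J. Control Optim.}, 47, 2008.

\bibitem{CB13}
B.~Charron-Bost.
Orientation and connectivity based criteria for asymptotic consensus.
arXiv:1303.2043, 2013.

\bibitem{CFN15}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Approximate consensus in highly dynamic networks: the role of averaging algorithms.
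In \emph{Proc. ICALP}, 2015. arXiv:1408.0620.

\bibitem{GO10}
H.~Gimbert and Y.~Oualhadj.
Probabilistic automata on finite words: decidable and undecidable problems.
In \emph{Proc. ICALP}, 2010.

\bibitem{OM04}
R.~Olfati-Saber and R.~M. Murray.
Consensus problems in networks of agents with switching topology and time-delays.
\emph{IEEE Trans. Automat. Control}, 49, 2004.

\bibitem{Ols10}
A.~Olshevsky.
\emph{Efficient Information Aggregation Strategies for Distributed Control and Signal Processing}.
PhD thesis, MIT, 2010. arXiv:1009.6036.

\bibitem{PC20}
A.~V. Proskurnikov and G.~Calafiore.
New results on delay robustness of consensus algorithms.
arXiv:2009.02714, 2020.

\bibitem{Rot24}
G.~Rote.
Probabilistic finite automaton emptiness is undecidable.
arXiv:2405.03035, version of June 2024.

\bibitem{Tsi84}
J.~N. Tsitsiklis.
\emph{Problems in Decentralized Decision Making and Computation}.
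PhD thesis, MIT, 1984.

\end{thebibliography}

\end{document}
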